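# Dynamic Pricing with Partially Linear Demand in a Non-Vanishing Market: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu, Simchi-Levi and Wang studied pricing with expected demand $f(p)+a^\top x$, where $f$ is $k$th-order smooth with constant $\delta$, and found the optimal regret $\widetilde\Theta(\sqrt T\vee(\delta T^{k+1})^{1/(2k+1)})$. In the instances behind the second term, the best revenue is itself $O(\delta)$. We ask how far this rate can be improved when the best revenue is at least $v$ in every context. We take $k>1$ and $\delta$ as known, fix the dimension, and assume neither concavity nor unimodality.

For integer $k$ there is a sharp threshold $\delta_c=k!\,v/\bar p^{k+1}$, where $\bar p$ is the highest feasible price. Fix $\delta$ and $v$. If $\delta>\delta_c$, the exponent $\frac{k+1}{2k+1}$ cannot be improved. If $\delta\le\delta_c$, the optimal exponent is $\frac12$ without contexts and $\frac{2k-1}{4k-3}$ with contexts. For non-integer $k$ the exponent has no threshold.

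We also determine the joint dependence of the minimax regret on $(\delta,v,T)$ up to logarithmic factors. The one exception is the contextual problem with integer $k\ge3$ and $\delta$ just above $\delta_c$, where our bounds differ by at most a further factor independent of $T$.

## 1 Introduction

Lower bounds for non-parametric pricing usually start from a flat revenue curve and hide a small bump on it. In a general bandit problem, a flat reward curve uses none of the smoothness budget. Pricing is different, because smoothness is imposed on demand. Revenue is constant at level $v$ only where demand equals $v/p$, and the $k$th derivative of this hyperbola has magnitude $k!\,v/p^{k+1}$. A profitable market with a small smoothness constant may therefore have no room for a plateau.

This matters for the partially linear model of Bu, Simchi-Levi and Wang [6], whose bounds are tight in the smoothness constant $\delta$. To fit a plateau into the class, their construction [6, Eq. (54)] lowers the whole revenue curve to order $\delta$. Their result thus leaves open how hard it is to price a market of a given size. We answer this question.

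The model is as follows. In each period $t\le T$, the seller sees an i.i.d. context $x_t\in[0,1]^d$, charges $p_t\in\mathcal I=[\underline p,\bar p]\subset(0,\infty)$, and observes
$$D_t=f(p_t)+a^\top x_t+\xi_t .$$
The noises $\xi_t$ are i.i.d., centered, independent of the contexts, and sub-Gaussian with variance proxy $\sigma^2>0$. The expected revenue is $r(p,x)=p(f(p)+a^\top x)$. The *loss* of a price is its revenue shortfall from the best price for the current context. The *regret* of a non-anticipating, possibly randomized policy is its expected total loss.

Let $k>1$, $n=\lceil k\rceil$, $\alpha=k-n+1\in(0,1]$ and $L=\bar p-\underline p>0$.

**Assumption 1.** *$|f|\le B$, $\|a\|\le B$, and $f$ has $n-1$ derivatives with*
$$[f]_k:=\sup_{p\ne q}\frac{|f^{(n-1)}(p)-f^{(n-1)}(q)|}{|p-q|^\alpha}\le\delta .$$

**Assumption 2.** *Almost surely, $\max_{p\in\mathcal I}r(p,x_t)\ge v$.*

The smoothness condition is that of [6]. We call $v$ the *market size*. Write $\mathcal R$ for the minimax regret over all instances satisfying both assumptions, and $\mathcal R_0$ for the minimax regret over those with $a=0$.

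Throughout, $\delta,v\in(0,1]$ and $T\ge2$. The quantities $k,d,\underline p,\bar p,\sigma,B$ are fixed and known. The lower bounds require $B\ge B_0(k,\underline p,\bar p)$. Positive constants $c,C$ depend only on the fixed quantities, and never on $\delta,v,T$. A tilde hides powers of $\log T$.

### 1.1 Main results

For integer $k$, put $\delta_c=k!\,v/\bar p^{k+1}$. Define
$$(\tau,w)=\begin{cases}\big((\delta-\delta_c)_+,\ (1-\delta_c/\delta)_+\big),&k\in\mathbb N,\\[2pt] \big(\delta,\ 1\wedge(\delta/v)^{1/(n-k)}\big),&k\notin\mathbb N.\end{cases}$$
Up to constants, $w$ is the width of the widest revenue plateau in the class, and $\tau$ is the smoothness budget left for bumps on it. Also put
$$U(y)=(yT^{k+1})^{\frac1{2k+1}},\qquad W=(\delta^2T^{2k-1}/v)^{\frac1{4k-3}} .$$
The rate of [6] is $\sqrt T\vee U(\delta)$.

**Statistical complexity without contextual effect.** Uniformly in $(\delta,v,T)$, Theorems 1 and 2 give
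$$\mathcal R_0=\widetilde\Theta\big(\sqrt T\vee U(\tau w^k)\big).$$
So $\delta$ is replaced by an effective constant $\tau w^k$. For integer $k$, this constant is $\delta(1-\delta_c/\delta)_+^{k+1}$.

**Statistical complexity with linear contextual effect.** Theorems 3 and 4 give
$$c\big(\sqrt T\vee U(\tau w^k)\vee(U(\delta)\wedge W)\big)\le\mathcal R\le\widetilde O\big(\sqrt T\vee U(\delta w^k)\vee(U(\delta)\wedge W)\big).$$
The two sides match up to logarithms unless $k\ge3$ is an integer and $\delta_c<\delta<2\delta_c$. In that range they differ by at most a further factor $(1-\delta_c/\delta)^{-1/(2k+1)}$. The exponent of $T$ is therefore determined for every fixed $(k,\delta,v)$, including $\delta=\delta_c$.

### 1.2 Related work

**Non-contextual dynamic pricing.** Hiding a bump on an equal-revenue curve goes back to Kleinberg and Leighton [12]. Wang, Chen and Simchi-Levi [16] proved the rate $\widetilde\Theta(T^{(k+1)/(2k+1)})$ for smooth multimodal demand. Adaptation to unknown smoothness parameters is studied in [10, 17]. For finite $k$, the $\widetilde O(\sqrt T)$ guarantees in [10, 12, 16] use a non-degenerate revenue peak. Theorem 1 needs no such condition.

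**Context-based dynamic pricing.** The closest work is [6]; see [7] for its extension to separable demand. Gong and Zhang [10] improve the dimension factor of [6] and recover its dependence on $\delta$.

In the different, single-index model, Gong, Zhang, Miao and Zhang [11] obtain the exponent $\frac{k+1}{2k+1}$ without shape restrictions. Their lower bound requires a sufficiently large smoothness constant, and our threshold says exactly how large it must be in the present model. Fan, Han, Lv, Xu and Zhou [9] found the exponent $\frac{2k-1}{4k-3}$ in the single-index model, assuming a unique interior optimum with quadratic growth. That exponent, and the use of many discrete contexts to force it, are theirs. Our upper bound must also handle tied, degenerate and boundary optima. Feature diversity, exploited in [8], is not assumed here.

**Bandits.** We use several established ideas:

- covering numbers of near-optimal sets [13];
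- elimination based on convexity [2];
- layered data sets [3], applied to this model in [10];
- biased local regression [6, 16];
- randomization that cancels a baseline [14, 15].

The main new ingredients are Lemmas 1, 5 and 6, which derive the geometry of near-optimal prices from the market size alone.

Table 1: Optimal exponent of $T$ for fixed $\delta$ and $v$.

| Class | $a=0$ | General $a$ |
|---|---|---|
| No market-size bound [6, 16] | $\frac{k+1}{2k+1}$ | $\frac{k+1}{2k+1}$ |
| Integer $k$, $\delta\le\delta_c$ (this work) | $\frac12$ | $\frac{2k-1}{4k-3}$ |
| Integer $k$, $\delta>\delta_c$ (this work) | $\frac{k+1}{2k+1}$ | $\frac{k+1}{2k+1}$ |
| Non-integer $k$ (this work) | $\frac{k+1}{2k+1}$ | $\frac{k+1}{2k+1}$ |

## 2 Dynamic Pricing without Contextual Effect

Let $a=0$, let $V\ge v$ be the optimal revenue, and put $\Phi(p)=V/p-f(p)$. The loss of price $p$ is $p\Phi(p)$. Algorithm 1 rests on two observations.

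**Higher-order convexity.** If $k$ is an integer and $\delta\le\delta_c$, the $k$th derivative of $V/p$ dominates that of $f$. Hence $\Phi^{(k-1)}$ is monotone. In general, on an interval of length $h$, $\Phi$ is within $\tau h^k$ of a function whose $(n-1)$th derivative is monotone.

**Geometric test prices.** A function of this kind that is small on an interval can change quickly only near the endpoints. Logarithmically many test prices therefore suffice for the whole interval.

---

**Algorithm 1: Elimination with Geometric Test Prices**

**Input:** $T,k,\tau$ and constants $\epsilon_0,c_1,C_1$. Set $A_0=\mathcal I$.

For $\ell=0,1,\dots$, until the horizon ends:

1. Put $\epsilon=\epsilon_02^{-\ell}$ and $h_\ell=L\wedge(c_1\epsilon/\tau)^{1/k}$, with $h_\ell=L$ if $\tau=0$.
2. Cut each component of $A_\ell$ into the fewest closed *pieces* of length at most $h_\ell$. The *test prices* of a piece are its endpoints and its points at distance $c_1\epsilon(1+c_1)^i$, $i=0,1,\dots$, from an endpoint.
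3. Charge each test price $p'$ for $\lceil C_1\epsilon^{-2}\log T\rceil$ periods, and let $\hat f(p')$ be the average demand. Put $\hat V=\max_{p'}p'\hat f(p')$.
4. For $p\in A_\ell$, put $\hat\Phi(p)=\hat V/p'-\hat f(p')$, where $p'$ is a nearest test price.
5. Take the components of $\{p\in A_\ell:\hat\Phi(p)\le15\epsilon/32\}$ that contain a point with $\hat\Phi\le9\epsilon/32$. Let $A_{\ell+1}$ be the closure of their union.

---

**Theorem 1.** *Under Assumptions 1 and 2 with $a=0$, Algorithm 1 with suitable constants has regret $\widetilde O(\sqrt T\vee U(\tau w^k))$.*

The proof is in Appendix A. For integer $k$, the input $\tau$ requires knowing $v$. When $\delta\le\delta_c$, the regret is $\widetilde O(\sqrt T)$ although the class is infinite-dimensional. The next theorem, proved in Appendix B, shows that only logarithmic factors can be saved.

**Theorem 2.** *We have $\mathcal R_0\ge c(\sqrt T\vee U(\tau w^k))$. This holds even with Gaussian noise and positive, strictly decreasing expected demand.*

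The construction follows a hyperbola over a window of width $cw$ at the top of the price range. It continues to the left by a Taylor polynomial, which costs no smoothness. For non-integer $k$, the cost of the window tends to zero with its width. For integer $k$, even the shortest window costs $\delta_c$. This is why only integer orders have a threshold.

## 3 Dynamic Pricing with Linear Contextual Effect

With contexts, every price may be optimal for some customer. Estimating revenue to accuracy $\epsilon$ at all prices takes about $(\delta/\epsilon)^{1/k}$ local models, which gives the rate of [6]. Algorithm 2 uses fewer.

**Comparisons over longer cells.** A Taylor polynomial on a cell of length $H$ has error $O(\delta H^k)$ for a revenue value. For the revenue *difference* between two prices at distance $\rho$, its error is only $O(\delta H^{k-1}\rho)$. When the surviving prices are close together, we randomize between two of them and pool comparisons over a longer cell.

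**Few contexts need short cells.** Short cells are needed only when a context has near-optimal prices far apart. Lemma 6 confines the near-optimal prices of all such contexts together to a few intervals.

Let $\phi(p,x)=(p,p^2,\dots,p^n,px^\top)^\top$. We use $0$ as a dummy price that is never charged, with $\phi(0,x)=0$ and $r(0,x)=0$. For levels $0\le\ell\le\ell^*=\lceil\log_2\sqrt T\rceil$ and $j\ge0$, put
$$\epsilon_\ell=\epsilon_02^{-\ell},\qquad h_\ell=\Big(\frac{\epsilon_\ell}{\Lambda\delta}\Big)^{1/k},\qquad\rho_{\ell,j}=2^{-j(k-1)}h_\ell .$$
Let $J_\ell$ be the least integer $j\ge0$ with $2^jh_\ell>L$. Starting from $\underline p$, tile the prices by half-open cells of length $2^jh_\ell$, and let $z_{\ell,j}(p)$ be the left endpoint of the cell containing $p$.

A *record* is an initially empty list of pairs $(\psi,Y)$. It has Gram matrix $\Sigma=I+\sum\psi\psi^\top$ and estimate $\hat\theta=\Sigma^{-1}\sum\psi Y$.

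---

**Algorithm 2: Elimination with Multiscale Comparisons**

**Input:** $T,k,\delta$ and parameters $\epsilon_0,\Lambda,\beta$.

In each period $t$, observe $x_t$ and let $A$ be the uniform grid of $T+1$ prices in $\mathcal I$. For $\ell=0,\dots,\ell^*-1$:

1. If $\operatorname{diam}A>h_\ell$, put $q=0$ and assign each $p\in A$ to the record $(\ell,*,z_{\ell,0}(p))$. Otherwise put $q=\min A$, take the largest $j\le J_\ell$ with $\operatorname{diam}A\le\rho_{\ell,j}$, and assign all $p\in A$ to the record $(\ell,j,z_{\ell,j}(q))$.
2. For $p\in A$, put $\psi_p=\phi(p,x_t)-\phi(q,x_t)$, and read $\Sigma_p,\hat\theta_p$ from its record.
3. If some $p\in A$ has $\beta\|\psi_p\|_{\Sigma_p^{-1}}>\epsilon_\ell/32$, query one such $p$:
   - If $q=0$, charge $p$ and put $Y=pD_t$.
   - Otherwise toss a fair coin. On heads, charge $p$ and put $Y=2pD_t$. On tails, charge $q$ and put $Y=-2qD_t$.

   Append $(\psi_p,Y)$ to the record of $p$ and end the period.
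4. Otherwise keep the $p\in A$ for which $\langle\hat\theta_p,\psi_p\rangle$ is within $\epsilon_\ell/8$ of its maximum over $A$.

If no query was made, charge any price in $A$.

---

**Theorem 3.** *Let $\epsilon_0$ be a suitable constant, and let $\Lambda,\beta$ be suitable constant multiples of $\sqrt{\log T}$. Under Assumptions 1 and 2, Algorithm 2 has regret*
$$\widetilde O\big(\sqrt T\vee U(\delta w^k)\vee(U(\delta)\wedge W)\big).$$

The proof is in Appendix C. Algorithm 2 does not use $v$, so the guarantee holds for every $v$ for which the instance satisfies Assumption 2. For fixed $d$, it is never worse than the rate of [6], up to logarithms. The following lower bound is proved in Appendix D.

**Theorem 4.** *We have*
$$\mathcal R\ge c\big(\sqrt T\vee U(\tau w^k)\vee(U(\delta)\wedge W)\big).$$
*This holds even with one relevant feature, known $a$, a known context distribution, Gaussian noise, and positive expected demand that strictly decreases in price.*

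The two theorems differ only through $U(\delta w^k)$ and $U(\tau w^k)$. These terms are equal for non-integer $k$. For integer $k$, both vanish when $\delta\le\delta_c$, and they are comparable when $\delta\ge2\delta_c$. If $k=2$ and $\delta_c<\delta<2\delta_c$, then $W=\Theta(U(\delta))$, so the bounds match there too.

The rates of [6, 16] have the same exponent with and without contexts. Below the threshold this is no longer true: one feature with a *known* coefficient raises the exponent from $\frac12$ to $\frac{2k-1}{4k-3}$.

## 4 Examples

**The threshold grows factorially.** Suppose $\bar p\le1$, $k$ is an integer and $\delta=1$. Then $\delta\le\delta_c$ whenever $v\ge1/k!$. For $k=5$, an optimal revenue of $0.01$ already guarantees regret $\widetilde O(\sqrt T)$ without contexts.

**The threshold does not force unimodality.** For $z_1,z_2\in\mathcal I$, consider the revenue $v[1-(1-p/z_1)^2(1-p/z_2)^2]$. Its demand is a cubic, so $[f]_4=0$. It has two optimal prices when $z_1\ne z_2$, and a degenerate quartic peak when $z_1=z_2$.

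**A shrinking smoothness constant.** Fix $v$ and let $\delta=T^{-\gamma}$ with $\gamma>0$. The rate of [6] is $\widetilde O(\sqrt T)$ exactly when $\gamma\ge1/2$. By Theorems 3 and 4, $\mathcal R=\widetilde O(\sqrt T)$ exactly when $\gamma\ge1/4$, for every $k>1$. Indeed, $W\le\sqrt T$ is equivalent to $\delta^2/v\le T^{-1/2}$, and $\delta w^k\le C\delta^2/v$ always holds.

## 5 Conclusion

In the partially linear model, the effect of the smoothness constant depends on the size of the market. For integer smoothness, the best exponent changes exactly at $k!\,v/\bar p^{k+1}$, except in the contextual problem with $k=2$, where it is $3/5$ on both sides. We have not optimized the dependence on $d$ or the logarithms. The uniform contextual rate as $\delta\downarrow\delta_c$ for integer $k\ge3$ remains open.

## Appendix A. Proof of Theorem 1

We first fix notation that is also used in Appendix C. Points are *$s$-separated* if their pairwise distances are at least $s$. For $z_0<\dots<z_m$, the divided difference is
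$$g[z_0,\dots,z_m]=\sum_i\frac{g(z_i)}{\prod_{j\ne i}(z_i-z_j)} .$$
We use the following standard facts [4].

- **(D1)** For $s$-separated nodes, $|g[z_0,\dots,z_m]|\le(m+1)s^{-m}\max_i|g(z_i)|$.
- **(D2)** If $g\in C^m$, then $m!\,g[z_0,\dots,z_m]=g^{(m)}(\zeta)$ for some $\zeta\in[z_0,z_m]$.
- **(D3)** If $m\ge1$ and $g\in C^{m-1}$, then $m!\,g[z_0,\dots,z_m]$ is a difference quotient of $g^{(m-1)}$. (Subtract the interpolating polynomial and apply Rolle's theorem $m-1$ times.)
- **(D4)** The divided difference of $1/p$ is $(-1)^m/\prod_iz_i$.

Let $P_z$ be the Taylor polynomial of $f$ of degree $n-1$ at $z\in\mathcal I$. Then
$$|(f-P_z)(p)|\le\delta|p-z|^k,\qquad|(f-P_z)'(p)|\le\delta|p-z|^{k-1}.\tag{1}$$
In particular, $P_z$ is bounded on $\mathcal I$. Its coefficients, and hence $f'$, are therefore bounded by a constant. We also use, for $b,\gamma\ge0$,
$$\min\{T\epsilon,\ b\epsilon^{-1-\gamma}\}\le(bT^{1+\gamma})^{1/(2+\gamma)}.\tag{2}$$

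For $u\in\mathbb R$, put $r_u(p)=p(f(p)+u)$ and $V_u=\max_{\mathcal I}r_u$, and define
$$\mathcal N_\epsilon(u)=\{p\in\mathcal I:r_u(p)\ge V_u-\epsilon\}.$$
Call $u$ *admissible* if $V_u\ge v$.

When $w\le1/2$, we have $\delta\le Cv$. In that case put $\nu=1$ if $k$ is an integer and $\delta>\delta_c/2$, and put $\nu=0$ otherwise.

**Lemma 1.** *There is a constant $C_2$ such that the following holds. Let $w\le1/2$, let $u$ be admissible, and let $s\ge C_2(w+(\epsilon/v)^{1/(n+\nu)})$. Then $\mathcal N_{2\epsilon}(u)$ has no $n+1$ points that are $s$-separated, and so is covered by $n$ intervals of length $2s$. If $n=2$, its diameter is less than $2s$.*

**Lemma 2.** *Let $\Psi\in C^{n-1}$ on an interval, with $\Psi^{(n-1)}$ monotone. Each sublevel set of $\Psi$ has at most $n$ components. If $|\Psi|\le b$ on $[p-y,p+y]$, then $|\Psi'(p)|\le Cb/y$.*

The lemmas are proved in A.1 and A.2. We now prove the theorem.

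**Local approximation.** Consider phase $\ell$, with $h=h_\ell$. On any subinterval of $\mathcal I$ with left endpoint $z$ and length at most $h$, define
$$\Psi(p)=\begin{cases}V/p-P_z(p),&k\notin\mathbb N,\\ \Phi(p)+(-1)^k\tau(p-z)^k/k!,&k\in\mathbb N.\end{cases}$$
Then $|\Phi-\Psi|\le\tau h^k\le c_1\epsilon$. Moreover, $\Psi^{(n-1)}$ is monotone. This is immediate in the first case. In the second, $\Psi^{(k-1)}$ is Lipschitz and $(-1)^k\Psi^{(k)}\ge\delta_c-\delta+\tau\ge0$ almost everywhere.

**Accuracy.** Choose $\epsilon_0$ so that $\Phi\le\epsilon_0$ on $\mathcal I$. Given $c_1$, choose $C_1$ so that, with probability at least $1-2/T$, every completed average satisfies $|\hat f(p')-f(p')|\le c_1\epsilon$. This is possible by a sub-Gaussian tail bound, since there are at most $T$ averages. On this event we show by induction that
$$\{\Phi\le\epsilon/2\}\subseteq A_\ell\subseteq\{\Phi\le\epsilon\}.\tag{3}$$

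Assume (3). Let $p\in A_\ell$ be at distance $y$ from the nearer endpoint of its piece, and let $p'$ be a nearest test price.

- If $y\le c_1\epsilon$, then $|p-p'|\le c_1\epsilon$, and we use that $\Phi$ is Lipschitz.
- Otherwise $|p-p'|\le c_1y$. Since $|\Psi|\le2\epsilon$ on the piece, Lemma 2 gives $|\Psi'|\le C\epsilon/y$ between $p$ and $p'$.

In both cases $|\Phi(p)-\Phi(p')|\le Cc_1\epsilon$, with $C$ independent of $c_1\le1/16$. Applying this at an optimal price gives $|\hat V-V|\le Cc_1\epsilon$. We can thus fix $c_1$ so that $|\hat\Phi-\Phi|\le\epsilon/32$ on $A_\ell$.

Let $E^-$ and $E^+$ be the subsets of $A_\ell$ on which $\hat\Phi\le9\epsilon/32$ and $\hat\Phi\le15\epsilon/32$, respectively. By (3),
$$\{\Phi\le\tfrac{8\epsilon}{32}\}\subseteq E^-\subseteq\{\Phi\le\tfrac{10\epsilon}{32}\},\qquad\{\Phi\le\tfrac{14\epsilon}{32}\}\subseteq E^+\subseteq\{\Phi\le\tfrac{16\epsilon}{32}\}.\tag{4}$$
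Since $\Phi$ is continuous, (3) follows for the next phase.

**Number of pieces.** Tile $\mathcal I$ by cells of length $h$. We claim that $\{\Phi\le\epsilon\}$ meets at most $C(1+w/h)$ cells. This is trivial if $w>1/2$ or $h=L$. Otherwise $\tau>0$, $\epsilon=\tau h^k/c_1$, and $\tau/v\le Cw^{n+\nu-k}$. Thus $(\epsilon/v)^{1/(n+\nu)}\le C(w+h)$. The claim follows from Lemma 1 and the inclusion $\{\Phi\le\epsilon\}\subseteq\mathcal N_{\bar p\epsilon}(0)$.

Within a cell, (4) shows that $\{\Psi\le12\epsilon/32\}$ contains the cell's part of $E^-$ and lies in $E^+$. This set has at most $n$ components. Hence $A_{\ell+1}$ has at most $C(1+w/h_\ell)$ components. By (3) and the claim, its total length is at most $C(w+h_{\ell+1})$. The same length bound applies to the single interval $A_0$. So every phase $\ell$ has at most $C(1+w/h_\ell)$ pieces.

**Regret.** A phase can start only if $\epsilon\ge cT^{-1/2}$. There are therefore $O(\log T)$ phases and $O(\log T)$ test prices per piece. By (3), the total loss in a phase is at most
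$$C\min\big\{T\epsilon,\ (1+w(\tau/\epsilon)^{1/k})\,\epsilon^{-1}\log^2T\big\}.$$
Apply (2) with $\gamma=0$ and $\gamma=1/k$, and sum over phases. The failure event contributes $O(1)$. ∎

### A.1. Proof of Lemma 1

Put $\Gamma=n!/\bar p^{n+1}$. Let $M=\Gamma v/2$ if $\nu=0$, and $M=\delta$ if $\nu=1$. For a large constant $C_0$, we claim that
$$m!\,\big|f^{(n-m)}[z_0,\dots,z_m]\big|\le M\quad\text{if }1\le m\le n\text{ and }z_m-z_0\ge C_0w,\tag{5}$$
$$\Gamma V(1+y/\bar p)-M\ge cVy^\nu\quad\text{if }V\ge v\text{ and }y\ge C_0w.\tag{6}$$

For integer $k$, (5) follows from (D3). For non-integer $k$, use the recursion
$$g[z_0,\dots,z_m]=\frac{g[z_1,\dots,z_m]-g[z_0,\dots,z_{m-1}]}{z_m-z_0}$$
and apply (D2) to both terms. Since $\delta=vw^{n-k}$, the left side of (5) is at most $m\delta(z_m-z_0)^{k-n}\le nvC_0^{k-n}$. This is at most $M$ for large $C_0$.

Inequality (6) is clear if $\nu=0$. If $\nu=1$, then $\delta\le2\Gamma v$ and $M\le\Gamma v+w\delta\le\Gamma V(1+2w)$. So $C_0\ge4\bar p$ suffices.

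Now take $C_2\ge C_0$ and put $\Phi_u(p)=V_u/p-f(p)-u\ge0$. For any $s$-separated nodes $z_0<\dots<z_n$, (D4), (5) and (6) with $y=\bar p-z_0\ge s$ give
$$(-1)^nn!\,\Phi_u[z_0,\dots,z_n]\ \ge\ \Gamma V_u\frac{\bar p}{z_0}-M\ \ge\ cvs^\nu.\tag{7}$$
If all the nodes lie in $\mathcal N_{2\epsilon}(u)$, (D1) bounds the left side by $C\epsilon s^{-n}$. This is impossible for large $C_2$. A maximal $s$-separated subset then yields the cover.

Finally, let $n=2$, and suppose $z_0,z_2\in\mathcal N_{2\epsilon}(u)$ are at least $2s$ apart. Let $z_1$ be their midpoint. In (7), the value $\Phi_u(z_1)\ge0$ has a negative coefficient. The left side is again at most $C\epsilon s^{-2}$, and we reach the same contradiction. ∎

### A.2. Proof of Lemma 2

By (D3), the $n$th divided differences of $\Psi$ cannot take both signs. If $\{\Psi\le t\}$ had $n+1$ components, there would be $n+2$ increasing points at which $\Psi-t$ is alternately nonpositive and positive. The divided differences on the first $n+1$ and on the last $n+1$ of them would have strictly opposite signs, a contradiction.

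For the second claim, rescale to $p=0$ and $y=1$. By (D1) and (D2), each of $[-1,-1/2]$ and $[1/2,1]$ contains a point with $|\Psi^{(n-1)}|\le Cb$. Monotonicity extends this bound to $[-1/2,1/2]$. Each lower derivative is also at most $Cb$ in magnitude somewhere in $[-1/2,1/2]$. Downward induction on the order bounds it on that whole interval. ∎

## Appendix B. Proof of Theorem 2

All our lower bounds use one Assouad-type argument. The context is uniform on $K$ points, called *types*. The vector $a$ is fixed, and the noise is $N(0,\sigma^2)$. For $m\ge2$ and $\theta\in\{0,\dots,m\}^K$, let
$$f_\theta=f_0+\sum_{j=1}^Kb_{j,\theta_j},\qquad b_{j,0}=0,\qquad Q(p)=\sum_{j=1}^K\sum_{i=1}^mb_{j,i}(p)^2 .$$
Under the prior, the $\theta_j$ are independent. Each is $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,m\}$. Expectations include the prior.

**Lemma 3.** *Suppose each type $j$ has disjoint price sets $E_{j,1},\dots,E_{j,m}$ such that, whenever $\theta_j=i\ge1$, every price outside $E_{j,i}$ has loss at least $\Delta$ for type $j$. Then any policy with $\mathbb E\sum_tQ(p_t)\le\sigma^2Km/8$ has Bayes regret at least $T\Delta/8$.*

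Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals $1$ on $[-1/4,1/4]$. Let $g$ be a sum of terms $\pm\chi((p-z)/h)$ centered in disjoint cells of length $h$. Then
$$|g'|\le C/h,\qquad[g]_k\le Ch^{-k}.\tag{8}$$
The second bound holds because $g^{(n-1)}$ is bounded by $Ch^{1-n}$ and is $Ch^{-n}$-Lipschitz. The same bounds hold with $y\chi(y)$ in place of $\chi(y)$.

We also use a *linear market* with parameters $K$ and $\lambda\in[v/\underline p^2,4/\underline p^2]$. Divide the upper half of $\mathcal I$ into $K$ windows of length $h=L/(2K)$, with centers $z_j$. Put $f_0(p)=-\lambda p$ and $a=2\lambda\bar p\,e_1$, and give type $j$ the context $(z_j/\bar p)e_1$. Its demand is $\lambda(2z_j-p)\ge\lambda\underline p$, and its revenue is
$$\lambda z_j^2-\lambda(p-z_j)^2,\qquad\text{where }\lambda z_j^2\ge v.\tag{9}$$
The next lemma makes each $z_j$ an uninformative price in the sense of [5].

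**Lemma 4.** *In the linear market, take $m=2$ and*
$$b_{j,1}(p)=-b_{j,2}(p)=\gamma(p-z_j)\chi((p-z_j)/h).$$
*If $K=1$, the factor $\chi$ may be omitted. Put $\Delta=\underline p^2\gamma^2/(4\lambda)$. There is a constant $c_0$ such that, if $0<\gamma\le c_0\lambda h$ and $T\Delta^2\le c_0K$, then Assumption 2 holds, all expected demands are positive and strictly decreasing, and every policy has Bayes regret at least $T\Delta/8$.*

The lemmas are proved in B.1 and B.2. In every construction below, $|f_\theta|$ and $\|a\|$ are bounded by a constant $B_0(k,\underline p,\bar p)$.

**The term $\sqrt T$.** Apply Lemma 4 with $K=1$, no cutoff, $\lambda=1/\underline p^2$, and $\gamma=cT^{-1/4}$ for small $c$. Move the constant $a^\top x$ into $f_\theta$, so that $a=0$. Each $f_\theta$ is affine, so $[f_\theta]_k=0$. The regret is $\Omega(\sqrt T)$.

**The term $U(\tau w^k)$.** Assume $\tau>0$. Put $v'=v\vee\delta$ for non-integer $k$, and $v'=v\vee(\delta/(2\Gamma))$ for integer $k$. In both cases $\delta\le Cv'$. Let $l=cw\le L$ and $z=\bar p-l$, and define
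$$f_0(p)=\frac{v'}p\Big[1-(1-p/z)_+^n\Big].$$
The revenue is at most $v'$, with equality on $[z,\bar p]$. For $p\le z$,
$$f_0(p)=\frac{v'}z\sum_{i=0}^{n-1}(1-p/z)^i,$$
which is the Taylor polynomial of $v'/p$ at $z$. Thus $f_0\in C^{n-1}$, $f_0>0$ and $f_0'\le-v'/\bar p^2$. Since $f_0^{(n-1)}$ is constant to the left of $z$,
$$[f_0]_k\le n!\,v'z^{-n-1}l^{n-k}.$$

For non-integer $k$, we have $v'w^{n-k}=\delta$, so the right side is at most $Cc^{n-k}\delta$. For integer $k$, we have $\Gamma v'\le\delta-\tau/2$ and $\delta w=\tau$, so it is at most $(\delta-\tau/2)(1+Ccw)\le\delta-\tau/2+Cc\tau$. In both cases, $[f_0]_k\le\delta-\tau/4$ for small $c$.

If $\tau^2l^{2k}T\le1$, then $U(\tau w^k)\le C\sqrt T$ and we are done. Otherwise take $K=1$, $a=0$ and
$$m=\big\lceil(\tau^2l^{2k}T)^{1/(2k+1)}\big\rceil\ge2 .$$
Divide $[z,\bar p]$ into cells $E_{1,i}$ of length $h=l/m$ with centers $y_i$, and put $b_{1,i}(p)=c'\tau h^k\chi((p-y_i)/h)$.

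For small $c'$, (8) shows that $[f_\theta]_k\le\delta$ and that $f_\theta$ is strictly decreasing. The bumps are nonnegative, so positivity and Assumption 2 are preserved. The loss condition of Lemma 3 holds with $\Delta=\underline pc'\tau h^k$. Also,
$$T\max Q\le c'^2\tau^2l^{2k}Tm^{-2k}\le c'^2m\le\sigma^2m/8 .$$
The regret is therefore at least $T\Delta/8=\Omega(U(\tau w^k))$. ∎

### B.1. Proof of Lemma 3

Include the policy's random seed in the history. Let $Z_{j,i}$ be the fraction of periods in which the policy, given the actual past, would charge a price in $E_{j,i}$ if type $j$ arrived. Then $Z_{j,i}\in[0,1]$ and $\sum_iZ_{j,i}\le1$.

Let $\mathbb P_{j,i}$ be the joint law of $\theta_{-j}$ and the history, given $\theta_j=i$. The chain rule and $\mathbb P(\theta_j=0)=1/2$ give
$$\mathrm{KL}(\mathbb P_{j,0},\mathbb P_{j,i})=\frac1{2\sigma^2}\mathbb E_{j,0}\sum_tb_{j,i}(p_t)^2\le\frac1{\sigma^2}\mathbb E\sum_tb_{j,i}(p_t)^2 .$$
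The average of these divergences over $j$ and $i\ge1$ is at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. So the average of $\mathbb E_{j,i}Z_{j,i}$ is at most $1/m+1/4\le3/4$.

The current type is independent of $\theta$ and the past. Hence the Bayes regret is at least
$$\frac{T\Delta}{2Km}\sum_{j}\sum_{i\ge1}(1-\mathbb E_{j,i}Z_{j,i})\ge T\Delta/8 .\qquad∎$$

### B.2. Proof of Lemma 4

Let $g=f_\theta-f_0$. A price inside a window is at least as close to that window's center as to any other center. Hence, for every $j$ and $p$,
$$|g(p)|\le\gamma|p-z_j|,\qquad Q(p)\le2\gamma^2(p-z_j)^2.\tag{10}$$
Since $g(z_j)=0$, Assumption 2 follows from (9). For small $c_0$, the bounds $|g|\le\gamma L$ and $|g'|\le C\gamma$ give positivity and monotonicity. We also have $\bar p\gamma\le\lambda h/2$.

Write $y=p-z_j$. The revenue of type $j$ exceeds $\lambda z_j^2$ by $-\lambda y^2+pg(p)$. Suppose $\theta_j=1$. At $y=\underline p\gamma/(2\lambda)\le h/4$, this excess is at least $\Delta$. It is nonpositive for $-h/2\le y\le0$, because $g\le0$ there. It is also nonpositive for $|y|>h/2$, by (10). The case $\theta_j=2$ is symmetric. So the loss condition of Lemma 3 holds with $E_{j,1}=\{p>z_j\}$ and $E_{j,2}=\{p<z_j\}$.

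For every $\theta$, comparison with the price $z_j$ shows that the loss is at least
$$\lambda y^2-\bar p\gamma|y|\ge\lambda y^2/2-\bar p^2\gamma^2/(2\lambda).$$
Let $y_t$ be $p_t$ minus the center for the type arriving in period $t$. If the Bayes regret exceeds $T\Delta$, we are done. Otherwise $\lambda\,\mathbb E\sum_ty_t^2\le CT\Delta$. By (10),
$$\mathbb E\sum_tQ(p_t)\le C(\gamma^2/\lambda)T\Delta\le CT\Delta^2\le Cc_0K .$$
Lemma 3 applies when $c_0$ is small. ∎

## Appendix C. Proof of Theorem 3

Let $F(p)=pf(p)$. When $n\ge3$, we have $r_u''=F''$ for every $u$, so all contexts share one curvature function. Define
$$S_\epsilon(\rho)=\bigcup\{\mathcal N_\epsilon(u):u\text{ admissible},\ \operatorname{diam}\mathcal N_\epsilon(u)>\rho\}.$$

**Lemma 5.** *Let $w\le1/2$ and $n\ge3$. There are constants $\omega,c>0$ such that the following holds. Let $J\subseteq\mathcal I$ be a closed interval with $|J|\le\omega(\bar p-\max J)$. Suppose $J$ contains a point $p^*$ with $-(p^*)^2f'(p^*)\ge v$. If $z_0,\dots,z_{n-2}\in J$ are $s$-separated and $s\ge C_0w$, then*
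$$\max_i|F''(z_i)|\ge cvs^{n+\nu-2}.$$

**Lemma 6.** *Let $w\le1/2$ and $n\ge3$. For a large constant $C_3$, put*
$$s=C_3\Big(w+(\epsilon/v)^{\frac1{n+\nu}}+\big(\epsilon/(v\rho^2)\big)^{\frac1{n+\nu-2}}\Big).$$
*Then $S_\epsilon(\rho)$ is covered by $C\log(2+1/s)$ intervals of length $2s$.*

These are proved in C.1 and C.2. We also use Theorem 1 and Lemma 11 of [1]. Let $\psi_t$ be predictable, let $\eta_t$ be conditionally centered and sub-Gaussian with variance proxy $R^2$, and put $\Sigma_t=I+\sum_{s\le t}\psi_s\psi_s^\top$. With probability at least $1-\gamma$, for all $t$,
$$\Big\|\sum_{s\le t}\psi_s\eta_s\Big\|_{\Sigma_t^{-1}}^2\le R^2\log(\det\Sigma_t/\gamma^2).\tag{11}$$
Deterministically,
$$\sum_{t\le T}\big(1\wedge\|\psi_t\|^2_{\Sigma_{t-1}^{-1}}\big)\le2\log\det\Sigma_T.\tag{12}$$

**Bias.** For a record with left endpoint $z$, define $\theta_z$ by $\langle\theta_z,\phi(p,x)\rangle=p(P_z(p)+a^\top x)$. Then $\|\theta_z\|\le C$. By (1), the remainder $e_z(p)=p(f-P_z)(p)$ satisfies
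$$|e_z(p)|\le\bar p\delta|p-z|^k,\qquad|e_z'(p)|\le2\bar p\delta|p-z|^{k-1}.$$
For a record of kind $*$, we have $q=0$ and $|p-z|\le h_\ell$. For a record of kind $j$, we have $p,q\in[z,z+2^{j+1}h_\ell]$ and $|p-q|\le\rho_{\ell,j}$. In both cases,
$$|r(p,x_t)-r(q,x_t)-\langle\theta_z,\psi_p\rangle|\le b_\ell:=2^k\bar p\,\epsilon_\ell/\Lambda.\tag{13}$$

**Confidence.** Given the past and $x_t$, a response $Y$ has mean $r(p,x_t)-r(q,x_t)$. Its centered version is sub-Gaussian with a constant variance proxy. Take $\beta\ge\epsilon_0$. By the query rule and (12), the size $m$ of any level-$\ell$ record satisfies
$$m\big(\epsilon_\ell/(32\beta)\big)^2\le C\log T,\tag{14}$$
where $C$ does not depend on $\beta$ or $\Lambda$.

There are only polynomially many possible records. Apply (11) to each, with $\psi_t=0$ in the periods in which it is not updated. Let $\beta$ be a large multiple of $\sqrt{\log T}$. Then, with probability at least $1-1/T$, all records at all times satisfy
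$$\|\hat\theta-\theta_z\|_\Sigma\le\beta+b_\ell\sqrt m .$$
The last term accounts for (13), using $\|\sum_s\psi_sy_s\|_{\Sigma^{-1}}^2\le\sum_sy_s^2$ for real $y_s$. We work on this event.

If no query is made at level $\ell$, then (13) and (14) show that every $p\in A$ satisfies
$$|\langle\hat\theta_p,\psi_p\rangle-r(p,x_t)+r(q,x_t)|\le\frac{\epsilon_\ell}{32}+b_\ell\big(1+C\sqrt{\log T}\big)\le\frac{\epsilon_\ell}{16}.\tag{15}$$
Here $\Lambda\ge1$ is a large multiple of $\sqrt{\log T}$, chosen before $\beta$.

**Elimination.** Choose $\epsilon_0$ so that every price has loss at most $\epsilon_0$, and the best grid price has loss at most $\epsilon_0/(4T)\le\epsilon_{\ell^*}/2$. By (15), the best grid price is never eliminated. A price that survives level $\ell$ has loss at most $\epsilon_\ell/4+\epsilon_{\ell^*}/2\le\epsilon_{\ell+1}$. Thus, on entering level $\ell$,
$$A\subseteq\mathcal N_{\epsilon_\ell}(a^\top x_t).\tag{16}$$
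Let $N_\ell$ be the number of level-$\ell$ records that are ever updated. By (14) and (16), the total loss is at most
$$C\sqrt T+\sum_{\ell<\ell^*}\min\{T\epsilon_\ell,\ CN_\ell\,\epsilon_\ell^{-1}\log^2T\}.\tag{17}$$

**Number of records.** Fix a level and drop its index. Write $\lesssim$ for inequality up to constants and powers of $\log T$. Put
$$\bar h=(\epsilon/\delta)^{1/k},\qquad\bar\rho=\sqrt{\epsilon/v},\qquad\bar N=\big(\delta^2/(v\epsilon)\big)^{1/(2k-2)},$$
so that $h\le\bar h\lesssim h$. We claim that
$$N\lesssim1+w/\bar h+\min\{1/\bar h,\ \bar N\}.\tag{18}$$

There are $O(\log T)$ kinds of records. Counting all cells gives $N\lesssim1+1/\bar h$, which proves (18) if $w>1/2$. Assume $w\le1/2$. It suffices to show that each kind contributes $\lesssim1+w/\bar h+\bar N$ records.

Kind $J_\ell$ has one cell. For kind $*$, put $(H,\rho)=(h,h)$. For kind $j<J_\ell$, put $(H,\rho)=(2^jh,\rho_{\ell,j+1})$. In either case $\rho\le\bar h$, the cells have length $H$, and the kind is used only when $\operatorname{diam}A>\rho$. By (16), every cell used meets $S_\epsilon(\rho)$. Since $\delta H^{k-1}\rho\ge2^{1-k}\epsilon/\Lambda$,
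$$1/H\lesssim\bar N\,(\rho/\bar\rho)^{1/(k-1)}.\tag{19}$$
So counting all cells suffices whenever $\rho\le C\bar\rho$.

If $n=2$, this inequality holds for every kind that is used:

- If $\nu=1$, then $k=2$ and $\delta=\Theta(v)$, so $\rho\le\bar h\le C\bar\rho$.
- If $\nu=0$ and $w\le\bar\rho$, the diameter bound of Lemma 1 gives $\rho\le C\bar\rho$.
- If $\nu=0$ and $w>\bar\rho$, then $k<2$ and $\bar\rho^2=w^{2-k}\bar h^k$. Hence $\rho\le\bar h\le\bar\rho$.

It remains to treat $n\ge3$ and $\rho>\bar\rho$. By Lemma 6, the number of cells used is
$$\lesssim1+\frac w{\bar h}+\frac{(\epsilon/v)^{1/(n+\nu)}}{\bar h}+\frac{(\bar\rho/\rho)^{2/(n+\nu-2)}}H .$$
The last term is $\lesssim\bar N$, by (19) and $n+\nu-2\le k-1$. For the third term there are two cases.

- If $\nu=0$, then $\epsilon/v=w^{n-k}\bar h^k$ for non-integer $k$, and $\epsilon/v\le C\bar h^k$ for integer $k$. The term is at most $C(1+w/\bar h)$.
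- If $\nu=1$, then $\delta=\Theta(v)$. The term is at most $C(v/\epsilon)^{1/(k(k+1))}\le C(1+\bar N)$.

This proves (18). Insert it in (17) and apply (2) with $\gamma=0$, $1/k$ and $1/(2k-2)$. The terms $1$, $w/\bar h$, $1/\bar h$ and $\bar N$ give $\sqrt T$, $U(\delta w^k)$, $U(\delta)$ and $W$, respectively. The failure event contributes $O(1)$. ∎

### C.1. Proof of Lemma 5

Put $V=-(p^*)^2f'(p^*)\ge v$, $y=\bar p-\max J$ and $\kappa=s^{2-n}\max_i|F''(z_i)|$. Take $\omega\le1\wedge(1/L)$, so that $s\le|J|\le y\wedge1$. The function $g(p)=f'(p)+V/p^2$ satisfies
$$g(p^*)=0,\qquad F^{(j+2)}=(j+2)g^{(j)}+pg^{(j+1)}\quad(0\le j\le n-3).\tag{20}$$

Let $X=\max_{0\le j\le n-2}\sup_J|g^{(j)}|$. Each of these derivatives oscillates on $J$ by at most
$$\Omega=|J|X+CV|J|^\alpha .$$
For $j<n-2$, this follows from the mean value theorem. For $j=n-2$, it follows from Assumption 1 and $\delta\le CV$.

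By (D1) and (D2) applied to $F''$, for each $j\le n-3$ there is a point of $J$ with $|F^{(j+2)}|\le C\kappa$. Thus (20) gives
$$\sup_J|g|\le\Omega,\qquad\sup_J|g^{(j+1)}|\le C\Big(\kappa+\sup_J|g^{(j)}|\Big)+\Omega .$$
By induction, $X\le C(\kappa+\Omega)$. For small $\omega$, the term $|J|X$ can be absorbed, so $X\le C(\kappa+V|J|^\alpha)$.

Now take $(n-2)!$ times the divided difference at $z_0,\dots,z_{n-2}$ in the identity
$$2V/p^3=f''-F''/p+2g/p .$$
By (D2), the left side has magnitude at least $n!V/(\bar p-y)^{n+1}\ge\Gamma V(1+y/\bar p)$. The three terms on the right have magnitudes at most $M$, $C\kappa$ and $CX$, by (5), (D1) and (D2), respectively. Inequality (6) then gives
$$cVy^\nu\le C\kappa+CV|J|^\alpha .$$

If $\nu=0$, then $|J|^\alpha\le(\omega L)^\alpha$. If $\nu=1$, then $\alpha=1$ and $|J|\le\omega y$. In either case the last term can be absorbed for small $\omega$. Hence $\kappa\ge cVy^\nu\ge cvs^\nu$. ∎

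### C.2. Proof of Lemma 6

We first show that
$$p\le y\le q,\quad p,q\in\mathcal N_\epsilon(u),\quad y\in\mathcal N_\epsilon(u')\quad\Longrightarrow\quad y\in\mathcal N_{2\epsilon}(u).\tag{21}$$
Choose $z\in\{p,q\}$ with $(y-z)(u-u')\ge0$. Then
$$r_u(y)-r_u(z)=r_{u'}(y)-r_{u'}(z)+(y-z)(u-u')\ge-\epsilon,$$
which proves (21).

Take $C_3\ge C_2$. Suppose $S_\epsilon(\rho)$ has $(2n+1)(n-1)G$ points that are $s$-separated, where $G\ge2$. Split them into consecutive blocks of $2n+1$ points. For each block, choose an admissible $u$ such that $\mathcal N_\epsilon(u)$ contains the middle point and has diameter greater than $\rho$. Let $E$ be the convex hull of $\mathcal N_\epsilon(u)$.

By (21) and Lemma 1, $E$ contains at most $n$ of the chosen points. It therefore lies strictly between the first and last points of its block. So the hulls are interior to $\mathcal I$ and at least $s$ apart.

Each hull $E$ contains a maximizer $p^*$ of its $r_u$. Since $p^*$ is interior,
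$$-(p^*)^2f'(p^*)=V_u\ge v,\qquad F''(p^*)\le0 .$$
The second difference of $r_u$ at the endpoints and midpoint of $E$ is at least $-2\epsilon$. Hence $F''\ge-8\epsilon/\rho^2$ somewhere in $E$. By continuity, some point of $E$ has $|F''|\le8\epsilon/\rho^2$.

Group the hulls into $G$ consecutive groups of $n-1$. The groups span disjoint intervals $J_1<\dots<J_G$, each of length at least $s$. Put $y_i=\bar p-\max J_i$. If $|J_i|\le\omega y_i$ for some $i$, Lemma 5 gives
$$8\epsilon/\rho^2\ge cvs^{n+\nu-2},$$
which is false for large $C_3$.

Therefore $y_{i-1}\ge y_i+|J_i|\ge(1+\omega)y_i$ for all $i\ge2$. Since $y_{G-1}\ge s$ and $y_1\le L$, we get $G\le C\log(2+1/s)$. A maximal $s$-separated subset of $S_\epsilon(\rho)$ gives the cover. ∎

## Appendix D. Proof of Theorem 4

Since $\mathcal R\ge\mathcal R_0$, Theorem 2 supplies the first two terms. It also supplies the third if $w>1/2$, because then $\tau w^k\ge c\delta$. We may therefore assume $w\le1/2$, so that $\delta\le Cv$. We may also assume $U(\delta)\wedge W\ge\sqrt T$.

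Put
$$K_U=U(\delta)^2/T=(\delta^2T)^{\frac1{2k+1}},\qquad K_W=W^2/T=(\delta^4T/v^2)^{\frac1{4k-3}} .$$
Both are at least $1$, and
$$K_W^{4k-3}=(\delta/v)^2K_U^{2k+1}.\tag{22}$$

**Case 1: $k\ge2$ or $K_W\le K_U$.** In this case $\delta K_W^{2-k}\le Cv$. For $k\ge2$, this follows from $\delta\le Cv$. For $K_W\le K_U$, it follows from (22).

Apply Lemma 4 with
$$K=\lceil K_W\rceil,\qquad\lambda=v/\underline p^2,\qquad\gamma=c\,\delta h^{k-1}.$$
For small $c$, we have $\gamma\le c_0\lambda h$, and (8) gives $[f_\theta]_k\le C\gamma h^{1-k}\le\delta$. Moreover,
$$\Delta=\Theta\big(c^2\delta^2K^{2-2k}/v\big)=\Theta\big(c^2\sqrt{K/T}\big).$$
So $T\Delta^2\le c_0K$ for small $c$, and the regret is at least $T\Delta/8=\Omega(W)$.

**Case 2: $k<2$ and $K_W>K_U$.** Here we hide a bump under each type's revenue peak. Put $\epsilon=U(\delta)/T=\delta K_U^{-k}\le1$. By (22), $v<\epsilon K_U^2$. Use the linear market with
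$$K=\big\lceil\sqrt{v/\epsilon}\,\big\rceil\le2K_U,\qquad\lambda=\epsilon K^2/\underline p^2 .$$
Then $v\le\lambda\underline p^2\le4$. The window length $h$ satisfies $\lambda h^2=C_4\epsilon$, where $C_4=L^2/(4\underline p^2)$. Put $m=\lceil K_U/K\rceil+1$, so that $K_U\le Km\le5K_U$.

Let $\eta>0$ be a small constant. Divide the central interval of length $\eta h$ in window $j$ into $m$ equal cells $E_{j,i}$, with centers $y_{j,i}$. Put
$$b_{j,i}(p)=\eta^{1+k/2}\,\epsilon\;\chi\Big(\frac{p-y_{j,i}}{\eta h/m}\Big).$$
By (8),
$$[f_\theta]_k\le C\eta^{1-k/2}\delta,\qquad|(f_\theta-f_0)'|\le C\eta^{k/2}\delta K_U^{1-k}\le C\eta^{k/2}v .$$
Since $k<2$, a small $\eta$ ensures Assumption 1 and strictly decreasing demand. The bumps are nonnegative, so demand is positive and Assumption 2 holds.

Suppose $\theta_j=i\ge1$, and compare the revenue of type $j$ with $\lambda z_j^2$ using (9). For small $\eta$:

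- At $y_{j,i}$, the excess is at least $(\underline p\eta^{1+k/2}-C_4\eta^2)\epsilon\ge\Delta$, where $\Delta=\tfrac12\underline p\eta^{1+k/2}\epsilon$.
- In window $j$ outside $E_{j,i}$, the excess is nonpositive.
- Outside window $j$, the excess is at most $(\bar p\eta^{1+k/2}-C_4/4)\epsilon\le0$.

Finally, for small $\eta$,
$$T\max Q\le\eta^{2+k}T\epsilon^2=\eta^{2+k}K_U\le\sigma^2Km/8 .$$
Lemma 3 gives regret at least $T\Delta/8=\Omega(U(\delta))$.

In both cases the regret is $\Omega(U(\delta)\wedge W)$. The vector $a$ and the context distribution do not depend on $\theta$, so revealing them to the seller does not affect the bound. ∎
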